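\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{The energy-constrained private and quantum capacities of single-mode phase-insensitive Gaussian channels to within 0.212 bits}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

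\begin{abstract}
We prove a closed-form upper bound on the energy-constrained private capacity, and hence on the quantum capacity, of every single-mode thermal, amplifier, and additive-noise channel. Under any mean photon number constraint, it exceeds the positive part of the thermal-state coherent information, which is an achievable rate, by less than $0.212$ bits. This improves the constant $1.45$ of Sharma, Wilde, Adhikari, and Takeoka. The new bound is never larger than the capacity of any degradable Gaussian extension with finitely many modes. We also show that, for gain $\tau$ and added noise $\nu<\tau$, both capacities are $O(e^{-1/\delta})$ as $\delta=\sqrt{(\tau^2-\nu^2)/(2\tau-1)}$ tends to zero, uniformly in the energy. They therefore vanish to infinite order at the antidegradability threshold $\nu=\tau$. The proofs join the channel to its complement by a path of Gaussian channels and express the change of output entropy through errors in estimating the input amplitude.
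\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The quantum capacity $Q$ of a channel is the best rate at which it carries qubits. The private capacity $P\geq Q$ is the best rate at which it carries bits that remain hidden from its environment. Entropic formulas for these rates involve arbitrarily many channel uses \cite{Dev05}. One use is enough for degradable channels \cite{DS05,Smi08}, but for most other channels one has to settle for bounds.

Phase-insensitive bosonic Gaussian channels are the standard models of optical loss, amplification, and noise, and they are used with a limit on the mean number of input photons. For the pure-loss and quantum-limited amplifier channels, both capacities are known at every energy \cite{WPG07,WQ18}. Excess noise destroys degradability. The coherent information $Q_L$ of a thermal input \cite{HW01} is then still achievable, and the question is how much more one can send. Sharma, Wilde, Adhikari, and Takeoka \cite{SWAT18} gave an answer that is uniform in the channel and in the energy: neither capacity exceeds $\max\{0,Q_L\}$ by more than $1/\ln2<1.45$ bits.

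Sharper bounds have since come from other decompositions of the channel \cite{RMG18,NAJ19} and from degradable Gaussian extensions, in which the receiver is given part of the environment \cite{RMG18,FKG21,MCFGL26,Lin26,Zhu26}. Two of these results are closest to ours. For a thermal channel with transmissivity $\eta\in(1/2,1)$ and environment photon number $0<N_B\leq1$, Zhuang \cite{Zhu26} proved that $P-Q_L<N_B\,g((1-\eta)^2/(2\eta-1))$ at every energy, where $g$ is the thermal entropy function. For the additive-noise channel, Lin \cite{Lin26} found an extension that leaves a gap of $0.313$ bits at the noise level where the unconstrained thermal rate reaches zero. We know of no earlier constant below $1/\ln 2$ that has been proved for all channels and energies.

In explicit low-noise regions, the quantum capacity is now known to equal $Q_L$ \cite{MCFGL26,Pir26,Zhu26}. Those results do not bound the private capacity, which can be strictly larger there \cite{Zhu26}. At high noise, the quantum capacity is positive for every single-mode Gaussian channel that is not antidegradable (see \cite{GL26} and the references there). In this paper we give a converse for the private capacity that applies at every noise level and uses no degradable channel.

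\section{Summary of results}

Let the channel $\N$ have gain $\tau$, and let $y$ be its mean output photon number for a vacuum input. We attach to the receiver and to the environment the functions
\begin{equation}\label{eq:profiles}
F_B(u)\equiv\frac{\tau}{y+u},\qquad F_E(u)\equiv\frac{y+(1-\tau)(1-u)}{u(y+1-u)},\qquad u\in(0,1),
\end{equation}
which play the role of signal-to-noise ratios. For an input photon number constraint $N_S$, set
\begin{equation}\label{eq:R}
R(u)\equiv\frac{1+N_SF_B(u)}{1+N_SF_E(u)}.
\end{equation}
In natural units, the thermal rate turns out to be $Q_L=\int_0^1\ln R(u)\,du$. Our main result, Theorem~\ref{thm:main}, says that taking the positive part of the integrand gives a converse:
\begin{equation}\label{eq:U}
Q(\N,N_S)\leq P(\N,N_S)\leq U(\N,N_S)\equiv\int_0^1\max\{0,\ln R(u)\}\,du .
\end{equation}
We refer to $U$ as the \emph{estimation bound}. It has a closed form, and Theorem~\ref{thm:gap} shows that it lies less than $0.212$ bits above $\max\{0,Q_L\}$. For the private capacity, no constant below $0.064$ bits is possible (Remark~\ref{rem:sharp}).

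Proposition~\ref{prop:ext} shows that no degradable Gaussian extension with finitely many modes gives a bound below $U$. Each such bound is strictly larger when $N_S>0$ and $\N$ has excess noise but is not antidegradable. Close to the antidegradability threshold we improve on $U$ itself. Theorem~\ref{thm:threshold} shows that both capacities vanish there faster than any power, whereas the bounds of \cite{NAJ19,Lin26} vanish linearly.

The strategy has a classical model. For Gaussian noise, the derivative of mutual information is a mean-square estimation error \cite{GSV05}, and this identity yields converses for Gaussian wiretap channels \cite{BLPS09}. Formula \eqref{eq:U} has the same shape as the secrecy rate of parallel Gaussian wiretap channels \cite{LPS08}. Our entropy identity is related to the quantum de Bruijn identity \cite{KS14}. The quadratic forms that we use, and their integral relation to the logarithm, come from the theory of monotone metrics \cite{Pet96,LR99}. Estimation has also been used to certify zero private capacity \cite{Hir26}. What we add is an entropy identity that is resolved in $u$, together with an inequality that couples the receiver at $u$ to the environment at $1-u$.

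Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:path} develops these two tools. Section~\ref{sec:upper} proves the estimation bound, Section~\ref{sec:compare} compares it with known bounds, and Section~\ref{sec:threshold} treats the threshold.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{States and entropies.}
Entropies and rates are in nats unless bits are mentioned. In these units the constant of \cite{SWAT18} equals $1$. The thermal state $\theta(x)$ with mean photon number $x$ has entropy $g(x)=(x+1)\ln(x+1)-x\ln x$, and $\theta(x;\beta)$ denotes its displacement by $\beta\in\mathbb{C}$. For finitely many modes, the entropy $H$ is trace-norm continuous on any set of states with bounded mean photon number \cite{Win16}. We call a state \emph{finite} if it is supported on the span of finitely many number states.

\bigskip\noindent\textbf{Phase-insensitive channels.}
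Throughout, $\N$ is the single-mode Gaussian channel that multiplies the mean by $\sqrt\tau$ and maps a covariance matrix $V$ to $\tau V+\nu I$. Here $\tau>0$, $\nu\geq|1-\tau|$, and the vacuum has $V=I$. Put
\begin{equation}
y\equiv\frac{\nu+\tau-1}{2}\geq0,\qquad z\equiv y+1-\tau\geq0,\qquad \eta'\equiv\frac{\tau}{1+y}=1-\frac{z}{1+y}.
\end{equation}
The thermal, amplifier, and additive-noise channels have $(\tau,y)$ equal to $(\eta,(1-\eta)N_B)$, $(G,(G-1)(N_B+1))$, and $(1,\bar n)$, respectively. The channel has excess noise when $yz>0$. It is antidegradable exactly when $\nu\geq\tau$ \cite{CGH06,LKAW19}. We define
\begin{equation}\label{eq:delta}
\delta\equiv\sqrt{\frac{\tau^2-\nu^2}{2\tau-1}}=\sqrt{1-\frac{4yz}{2\tau-1}}\quad\text{if }\nu<\tau,\qquad \delta\equiv0\quad\text{if }\nu\geq\tau .
\end{equation}
Note that $\nu<\tau$ forces $\tau>1/2$.

The channel $\N$ is a pure-loss channel of transmissivity $\eta'$ followed by a quantum-limited amplifier of gain $1+y$ \cite{CGH06}. The two discarded modes form a complementary channel $\hat\N$, and on coherent states
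\begin{equation}\label{eq:coh}
\N(\ket\alpha\bra\alpha)=\theta(y;\sqrt\tau\,\alpha),\qquad
\hat\N(\ket\alpha\bra\alpha)=\theta(0;\sqrt{1-\eta'}\,\alpha)\otimes\theta(y;\sqrt{\eta'y}\,\alpha^*).
\end{equation}

\bigskip\noindent\textbf{Energy-constrained capacities.}
We use the definitions of \cite{WQ18,SWAT18}. In a private code of length $n$ and error $\varepsilon$, each codeword has mean photon number at most $nN_S$ and is decoded with probability at least $1-\varepsilon$. Its image under $\hat\N^{\otimes n}$ is within normalized trace distance $\varepsilon$ of a fixed state. It is known \cite{HW01,WQ18} that
\begin{equation}\label{eq:lower}
\max\{0,Q_L(\N,N_S)\}\leq Q(\N,N_S)\leq P(\N,N_S),\qquad Q_L(\N,N_S)\equiv g(N_0)-g(N_1)-g(N_2),
\end{equation}
where
\begin{equation}
N_0\equiv\tau N_S+y,\quad N_{1,2}\equiv\frac{D-1\pm(N_S-N_0)}{2},\quad D\equiv\sqrt{(N_S+N_0+1)^2-4\tau N_S(N_S+1)}.
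\end{equation}
The unconstrained capacities are the suprema over $N_S$. The following standard reduction lets us work with finite states.

\begin{lemma}\label{lem:reduce}
Suppose that $I(X;B^n)-I(X;E^n)\leq nr$ for every $n$ and every finite ensemble of finite $n$-mode states whose average has mean photon number at most $nN_S$. Then $P(\N,N_S)\leq r$.
\end{lemma}

\begin{proof}
Let $\Pi_J$ project onto total photon number at most $J$. Replacing a codeword $\rho$ by $\Pi_J\rho\Pi_J+\tr\{(I-\Pi_J)\rho\}\ket0\bra0$ does not increase its energy, and this state tends to $\rho$ as $J\to\infty$. By continuity of the output entropies, the hypothesis extends to the uniform ensemble of the $M$ codewords of any code. Fano's inequality and the Holevo bound give $I(X;B^n)\geq(1-\varepsilon)\ln M-\ln2$. Continuity of conditional entropy \cite[Lemma~2]{Win16} gives $I(X;E^n)\leq2\varepsilon\ln M+g(\varepsilon)$. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.
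\end{proof}

\noindent\textbf{Signal-to-noise functions.}
We abbreviate $s\equiv u(1-u)$ and $I_d\equiv((1-d)/2,(1+d)/2)$. From \eqref{eq:profiles},
\begin{align}
F_E(u)&=\frac{1-\eta'}{u}+\frac{\eta'y}{y+1-u},\label{eq:FE}\\
F_B(u)-F_E(u)&=(1-u)K(u),\qquad K(u)\equiv\frac{(2\tau-1)s-yz}{s\,[s+y(y+1)]}.\label{eq:K}
\end{align}
Thus $K(u)=K(1-u)$, and $K(u)>0$ exactly when $u\in I_\delta$.

The numbers $N_1$ and $N_2$ satisfy
\begin{equation}\label{eq:N12}
N_1-N_2=N_S-N_0,\qquad N_1(N_2+1)=zN_S,\qquad N_2(N_1+1)=y(N_S+1),
\end{equation}
and so \eqref{eq:R} factors as
\begin{equation}\label{eq:factor}
R(u)=\frac{u\,(N_0+u)(y+1-u)}{(N_1+u)(N_2+1-u)(y+u)}.
\end{equation}
For $d\in[0,1]$, define
\begin{equation}
g_d(x)\equiv\left(x+\tfrac{1+d}{2}\right)\ln\left(x+\tfrac{1+d}{2}\right)-\left(x+\tfrac{1-d}{2}\right)\ln\left(x+\tfrac{1-d}{2}\right).
\end{equation}
Both $\ln(x+u)$ and $\ln(x+1-u)$ integrate to $g_d(x)-d$ over $I_d$, and $g_1=g$. Hence
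\begin{equation}\label{eq:closed}
\int_{I_d}\ln R\,du=g_d(N_0)+g_d(0)-g_d(N_1)-g_d(N_2),\qquad \int_0^1\ln R\,du=Q_L(\N,N_S).
\end{equation}

\section{Output entropy along a path from the channel to its complement}\label{sec:path}

This section constructs a family of channels that joins $\N$ to $\hat\N$. We define an estimation error for each member of the family and show that these errors determine how the output entropy changes. We assume here that $y,z>0$.

\subsection{The interpolating channels}

For $t\in[0,1]$, mix the input with the vacuum on a beamsplitter, so that $\ket\alpha\mapsto\ket{\sqrt{1-t}\,\alpha}\ket{\sqrt t\,\alpha}$. Then apply the dilation of $\N$ to each arm. Call the resulting isometry $W_t$. Let $\Lambda_t$ be the channel that keeps the receiver's mode of the first arm and the two environment modes of the second arm.

The three remaining modes are the output of $\Lambda_{1-t}$, up to their order. Thus $\Lambda_{1-t}$ is complementary to $\Lambda_t$. Also, $\Lambda_0$ is $\N$ and $\Lambda_1$ is $\hat\N$, each tensored with a fixed state.

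By \eqref{eq:coh},
\begin{equation}\label{eq:Lambda}
\Lambda_t(\ket\alpha\bra\alpha)=\theta(y_1;k_1\alpha)\otimes\theta(y_2;k_2\alpha)\otimes\theta(y_3;k_3\alpha^*),
\end{equation}
where $(y_1,y_2,y_3)\equiv(y,0,y)$ and $(k_1^2,k_2^2,k_3^2)\equiv((1-t)\tau,\ t(1-\eta'),\ t\eta'y)$. With $(w_1,w_2,w_3)\equiv(y+u,\ u,\ y+1-u)$, equation \eqref{eq:FE} gives
\begin{equation}\label{eq:Ft}
F_t(u)\equiv\sum_{j=1}^3\frac{k_j^2}{w_j}=(1-t)F_B(u)+tF_E(u).
\end{equation}
For the $i$th of $n$ uses, we write $a_i$ for the input annihilation operator and $b_{i1},b_{i2},b_{i3}$ for those of the output.

\subsection{Estimation errors}

\begin{definition}[Estimation error]
Let $\rho$ be a finite $n$-mode state with purification $\psi$. Put $\Psi\equiv W_t^{\otimes n}\psi$ and $\Phi_i\equiv W_t^{\otimes n}a_i\psi$. For $u\in(0,1)$ and a bounded operator $O$ on the whole output of $\Lambda_t^{\otimes n}$, let
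\begin{equation}\label{eq:err}
e_u(O)\equiv\|\Phi_i\|^2-2\re\langle O\Psi,\Phi_i\rangle+(1-u)\|O\Psi\|^2+u\|O^\dagger\Psi\|^2 .
\end{equation}
The estimation error for the $i$th input is $m_i(t,u;\rho)\equiv\inf_O e_u(O)$, and we set $m\equiv\sum_{i=1}^n m_i$.
\end{definition}

For a normal operator $O$, the quantity \eqref{eq:err} is the mean-square error $\|\Phi_i-O\Psi\|^2$. For other $O$ it can be negative. Part (iii) of the next lemma takes the place of positivity.

Write $n_i\equiv\tr\{\rho\,a_i^\dagger a_i\}$, $\omega\equiv\Lambda_t^{\otimes n}(\rho)$, and $T_i\equiv\Lambda_t^{\otimes n}(a_i\rho)$. Then
\begin{equation}\label{eq:err2}
e_u(O)=n_i-2\re\tr\{O^\dagger T_i\}+(1-u)\tr\{\omega O^\dagger O\}+u\tr\{\omega OO^\dagger\}.
\end{equation}
Take an orthonormal eigenbasis $\{\ket p\}$ of $\omega$, with eigenvalues $\lambda_p$. Minimizing over each matrix element of $O$ gives
\begin{equation}\label{eq:spectral}
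m_i(t,u;\rho)=n_i-\sum_{p,q}\frac{|\bra pT_i\ket q|^2}{u\lambda_p+(1-u)\lambda_q},
\end{equation}
with $0/0=0$ and $c/0=\infty$ for $c>0$. Operators with finitely many nonzero entries approach this infimum.

\begin{lemma}\label{lem:props}
For finite states, $t\in[0,1]$, and $u\in(0,1)$, the following hold.
\begin{enumerate}
\item[(i)] The function $\rho\mapsto m_i(t,u;\rho)$ is concave.
\item[(ii)] $m_i(t,u;\rho)\leq n_i/(1+n_iF_t(u))$.
\item[(iii)] $(1-u)\,m_i(t,u;\rho)+u\,m_i(1-t,1-u;\rho)\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:err2}, $m_i$ is an infimum of linear functions of $\rho$.

(ii) Take $O=x_1b_{i1}+x_2b_{i2}+x_3b_{i3}^\dagger$ with real $x_j$. This unbounded choice is allowed, because $\Psi$ has finite energy and so $e_u(\Pi_JO\Pi_J)\to e_u(O)$ for photon number cutoffs $\Pi_J$ on the output. In the Heisenberg picture, $O=\kappa a_i+\xi$, where $\kappa=\sum_jx_jk_j$ and $\xi$ is linear in the vacuum ancillas. Therefore $\langle O\Psi,\Phi_i\rangle=\kappa n_i$.

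The last two terms of \eqref{eq:err} add up to $\kappa^2n_i$ plus their value for a vacuum input. By \eqref{eq:Lambda}, that value is $\sum_jx_j^2w_j$. Thus
\begin{equation}
e_u(O)=(1-\kappa)^2n_i+\sum_jx_j^2w_j .
\end{equation}
The choice $x_j=n_ik_j/[w_j(1+n_iF_t(u))]$ gives the claim.

(iii) Let $O$ act on the output of $\Lambda_t^{\otimes n}$, and let $O'$ act on the complementary output, which is that of $\Lambda_{1-t}^{\otimes n}$. Both errors can be evaluated with the same vectors $\Psi$ and $\Phi_i$. Since $O^\dagger$ commutes with $O'$, we have $\langle O\Psi,O'\Psi\rangle=\langle O'^\dagger\Psi,O^\dagger\Psi\rangle$. Expanding the squares then verifies that
\begin{equation}
(1-u)\,e_u(O)+u\,e_{1-u}(O')=\|\Phi_i-(1-u)O\Psi-uO'\Psi\|^2+u(1-u)\|O^\dagger\Psi-O'^\dagger\Psi\|^2 .
\end{equation}
Now take the infimum over $O$ and $O'$.
\end{proof}

Since $F_t(u)\geq t(1-\eta')/u$, part (ii) gives $m_i\leq u/[t(1-\eta')]$. Applying this at $(1-t,1-u)$ and using (iii), we obtain
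\begin{equation}\label{eq:bounded}
-\frac{u}{(1-t)(1-\eta')}\leq m_i(t,u;\rho)\leq\frac{u}{t(1-\eta')},\qquad 0<t<1 .
\end{equation}
As an infimum of continuous functions of $(t,u)$, the function $m_i$ is upper semicontinuous and hence measurable.

\subsection{The entropy identity}

\begin{proposition}\label{prop:identity}
Let $y,z>0$, let $\rho$ be a finite $n$-mode state, and let $0<t_0<t_1<1$. Then
\begin{equation}
H(\Lambda_{t_1}^{\otimes n}(\rho))-H(\Lambda_{t_0}^{\otimes n}(\rho))=\int_{t_0}^{t_1}dt\int_0^1du\ [F_E(u)-F_B(u)]\,m(t,u;\rho),
\end{equation}
and the integrand is bounded.
\end{proposition}

\begin{proof}
Boundedness follows from \eqref{eq:bounded}. We derive two operator identities, use one of them to evaluate the integral over $u$, and use the other to differentiate the entropy.

\emph{Step 1: operator identities.} Set $T_{i1}=T_{i2}\equiv T_i$ and $T_{i3}\equiv T_i^\dagger=\Lambda_t^{\otimes n}(\rho a_i^\dagger)$. With a dot denoting $d/dt$, we claim that
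\begin{align}
k_jT_{ij}&=(y_j+1)\,b_{ij}\,\omega-y_j\,\omega\,b_{ij},\label{eq:id1}\\
\dot\omega&=\sum_{i,j}\dot k_j\left([b_{ij}^\dagger,T_{ij}]-[b_{ij},T_{ij}^\dagger]\right).\label{eq:id2}
\end{align}
For a coherent input, $T_i=\alpha_i\omega$. Both identities then follow from \eqref{eq:Lambda} and the single-mode relations
\begin{equation}
(x+1)\,b\,\theta(x;\beta)-x\,\theta(x;\beta)\,b=\beta\,\theta(x;\beta),\qquad
\partial_k\theta(x;k\beta)=[\beta b^\dagger-\beta^*b,\theta(x;k\beta)].
\end{equation}
Every finite state is a linear combination of Taylor coefficients of $e^{|\alpha|^2}\ket\alpha\bra\alpha$ at $\alpha=0\in\mathbb{C}^n$. The identities are linear in $\rho$, so they hold for finite states.

The same expansion shows that $\omega$ and $T_{ij}$ are polynomials in $k_1,k_2,k_3$. Their coefficients are finite sums of operators $A\sigma A'$, where $\sigma=(\theta(y)\otimes\theta(0)\otimes\theta(y))^{\otimes n}$ and $A,A'$ are polynomials in the output mode operators. Thus $\omega$ is continuously differentiable in trace norm on $0<t<1$, and all products above are trace class. Eigenvectors of $\omega$ with positive eigenvalue lie in the domain of every mode operator.

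\emph{Step 2: the integral over $u$.} Fix $t,i,j$. For $\lambda_p+\lambda_q>0$, write
\begin{equation}
b_{pq}\equiv\bra pb_{ij}\ket q,\qquad d_{pq}\equiv(y_j+1)\lambda_q-y_j\lambda_p .
\end{equation}
Equation \eqref{eq:id1} says that $k_j\bra pT_{ij}\ket q=b_{pq}d_{pq}$. By \eqref{eq:bounded}, each term of the sum in \eqref{eq:spectral} stays bounded as $u\to0$ and as $u\to1$. Hence $\bra pT_{ij}\ket q=0$ unless $\lambda_p\lambda_q>0$, and all sums below may be restricted to such pairs. We also have the absolutely convergent sum
\begin{equation}\label{eq:sumrule}
\sum_{p,q}|b_{pq}|^2d_{pq}=(y_j+1)\langle b_{ij}^\dagger b_{ij}\rangle_\omega-y_j\langle b_{ij}b_{ij}^\dagger\rangle_\omega=\langle b_{ij}^\dagger b_{ij}\rangle_\omega-y_j=k_j^2n_i .
\end{equation}
Insert these relations into \eqref{eq:spectral}, and use $u\lambda_p+(1-u)\lambda_q-d_{pq}=(y_j+u)(\lambda_p-\lambda_q)$. For $j=1,2$, the result is
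\begin{equation}\label{eq:resolved}
\frac{k_j^2\,m_i(t,u;\rho)}{y_j+u}=\sum_{p,q}|b_{pq}|^2d_{pq}\,\frac{\lambda_p-\lambda_q}{u\lambda_p+(1-u)\lambda_q}.
\end{equation}
For $j=3$, the adjoint in $T_{i3}$ exchanges $p$ and $q$ in \eqref{eq:spectral}. So \eqref{eq:resolved} holds with $m_i(t,1-u;\rho)$ in the numerator on the left.

Each summand in \eqref{eq:resolved} has a fixed sign as $u$ varies, and its integral is $|b_{pq}|^2d_{pq}\ln(\lambda_p/\lambda_q)$. A positive summand has $\lambda_p>\lambda_q$ and $0<d_{pq}\leq\lambda_q$, so its integral is at most $|b_{pq}|^2\lambda_p$. The positive summands therefore contribute at most $\langle b_{ij}b_{ij}^\dagger\rangle_\omega$ in total. Applying Tonelli's theorem to each sign separately gives, for all three values of $j$,
\begin{align}
\sum_{p,q}|b_{pq}|^2d_{pq}\ln\frac{\lambda_p}{\lambda_q}&=k_j^2\int_0^1\frac{m_i(t,u;\rho)}{w_j}\,du,\label{eq:logsum}\\
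\sum_{p,q}|b_{pq}|^2\left|d_{pq}\ln\frac{\lambda_p}{\lambda_q}\right|&\leq2\langle b_{ij}b_{ij}^\dagger\rangle_\omega+k_j^2\int_0^1\frac{|m_i(t,u;\rho)|}{w_j}\,du .\label{eq:dominate}
\end{align}
By \eqref{eq:bounded}, the right side of \eqref{eq:dominate} is bounded uniformly for $t\in[t_0,t_1]$.

\emph{Step 3: the entropy.} For $\epsilon>0$, let $f_\epsilon(x)\equiv-(x+\epsilon)\ln(x+\epsilon)+\epsilon\ln\epsilon$. This function is analytic near $[0,1]$ and vanishes at $0$. Since $\tr\dot\omega=0$,
\begin{equation}
\frac{d}{dt}\tr f_\epsilon(\omega)=-\tr\{\dot\omega\ln(I+\omega/\epsilon)\}
=\sum_{i,j}\frac{2\dot k_j}{k_j}\sum_{p,q}|b_{pq}|^2d_{pq}\ln\frac{\lambda_p+\epsilon}{\lambda_q+\epsilon},
\end{equation}
where $b_{pq}$ and $d_{pq}$ depend on $i,j$ as in Step 2. The second equality is \eqref{eq:id2} written in the eigenbasis. The sums in that expansion converge absolutely by the Cauchy--Schwarz inequality, because $\ln(1+\lambda/\epsilon)\leq\lambda/\epsilon$.

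We have $|\ln[(\lambda_p+\epsilon)/(\lambda_q+\epsilon)]|\leq|\ln(\lambda_p/\lambda_q)|$. By \eqref{eq:dominate}, the derivative is therefore bounded uniformly in $\epsilon$ and $t\in[t_0,t_1]$. By \eqref{eq:logsum} and \eqref{eq:Ft}, it converges as $\epsilon\downarrow0$ to
\begin{equation}
\sum_{j}\frac{d(k_j^2)}{dt}\int_0^1\frac{m(t,u;\rho)}{w_j}\,du=\int_0^1[F_E(u)-F_B(u)]\,m(t,u;\rho)\,du .
\end{equation}
Finally, $f_\epsilon(x)$ increases to $-x\ln x$ as $\epsilon\downarrow0$, so $\tr f_\epsilon(\omega)\to H(\omega)$. Integration over $t$ completes the proof.
\end{proof}

\section{Upper bound on the energy-constrained private and quantum capacities}\label{sec:upper}

We now apply the entropy identity to an ensemble. Each part of Lemma~\ref{lem:props} supplies one step of the converse.

\begin{theorem}\label{thm:main}
Let $\N$ be a single-mode phase-insensitive Gaussian channel with $\tau>0$ and $\nu\geq|1-\tau|$, and let $N_S\in[0,\infty)$. With $\delta$ as in \eqref{eq:delta},
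\begin{equation}
Q(\N,N_S)\leq P(\N,N_S)\leq U(\N,N_S)=g_\delta(N_0)+g_\delta(0)-g_\delta(N_1)-g_\delta(N_2).
\end{equation}
\end{theorem}

\begin{proof}
The closed form follows from \eqref{eq:K} and \eqref{eq:closed}. For the converse, take an ensemble $\{p_x,\rho_x\}$ as in Lemma~\ref{lem:reduce}, with average $\bar\rho$. Suppose first that $y,z>0$, and define
\begin{align}
\chi(t)&\equiv H(\Lambda_t^{\otimes n}(\bar\rho))-\sum_xp_xH(\Lambda_t^{\otimes n}(\rho_x)),\\
\Delta(t,u)&\equiv m(t,u;\bar\rho)-\sum_xp_x\,m(t,u;\rho_x).
\end{align}
The outputs depend continuously on $t$ and have bounded energy, so $\chi$ is continuous on $[0,1]$. Its end values are $\chi(0)=I(X;B^n)$ and $\chi(1)=I(X;E^n)$. For $0<t_0<1/2$,
\begin{align}
\chi(t_0)-\chi(1-t_0)&=\int_{t_0}^{1-t_0}dt\int_0^1du\ (1-u)K(u)\,\Delta(t,u)\label{eq:chi}\\
&\leq\int_{t_0}^{1-t_0}dt\int_{I_\delta}du\ (1-u)K(u)\,\Delta(t,u)\label{eq:c1}\\
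&\leq\int_{t_0}^{1-t_0}dt\int_{I_\delta}du\ (1-u)K(u)\,m(t,u;\bar\rho)\label{eq:c2}\\
&\leq n\int_{I_\delta}du\int_0^1dt\ \frac{N_S[F_B(u)-F_E(u)]}{1+N_SF_t(u)}\label{eq:c3}\\
&=n\int_{I_\delta}\ln R(u)\,du=nU(\N,N_S).
\end{align}
Line \eqref{eq:chi} combines Proposition~\ref{prop:identity} with \eqref{eq:K}. Line \eqref{eq:c1} holds because $K\leq0$ outside $I_\delta$, while $\Delta\geq0$ by Lemma~\ref{lem:props}(i).

For \eqref{eq:c2}, note that the reflection $(t,u)\mapsto(1-t,1-u)$ preserves both $K$ and the domain of integration, on which $K>0$. Lemma~\ref{lem:props}(iii) therefore gives, for each $x$,
\begin{equation}
\iint(1-u)K\,m(t,u;\rho_x)=\frac12\iint K\left[(1-u)\,m(t,u;\rho_x)+u\,m(1-t,1-u;\rho_x)\right]\geq0 .
\end{equation}
Line \eqref{eq:c3} uses Lemma~\ref{lem:props}(ii) and the fact that $N\mapsto N/(1+NF_t)$ is concave and increasing. Letting $t_0\to0$, we conclude that
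\begin{equation}\label{eq:nletter}
I(X;B^n)-I(X;E^n)\leq nU(\N,N_S).
\end{equation}

If $yz=0$, apply \eqref{eq:nletter} with $\nu+\epsilon$ in place of $\nu$ and let $\epsilon\downarrow0$. The left side converges by continuity of the output entropies. The right side converges because the integrand of \eqref{eq:U} is dominated by $\ln(1+\tau N_S/u)$. Thus \eqref{eq:nletter} holds in all cases, and Lemma~\ref{lem:reduce} finishes the proof.
\end{proof}

\begin{remark}\label{rem:unconstrained}
On $I_\delta$, the ratio $R$ increases to $F_B/F_E$ as $N_S\to\infty$. For a thermal or amplifier channel with environment photon number $N_B$, the unconstrained capacities therefore obey
\begin{equation}
Q(\N)\leq P(\N)\leq\delta\ln\frac{\tau}{|1-\tau|}+g_\delta(0)-g_\delta(N_B).
\end{equation}
For the additive-noise channel with $0<\bar n<1/2$, they obey
\begin{equation}\label{eq:additive}
Q(\N)\leq P(\N)\leq\artanh\delta-\delta,\qquad\delta=\sqrt{1-4\bar n^2}.
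\end{equation}
\end{remark}

\section{Comparison of the estimation bound with known bounds}\label{sec:compare}

The comparisons are easiest for the symmetrized integrand
\begin{equation}
\iota(u)\equiv\tfrac12\ln[R(u)R(1-u)].
\end{equation}
Since $\ln R(u)$ and $\ln R(1-u)$ have the same sign, $Q_L=\int_0^1\iota\,du$ and $U=\int_0^1\max\{0,\iota\}\,du$. Equations \eqref{eq:factor} and \eqref{eq:N12} give
\begin{equation}\label{eq:iota}
e^{-2\iota(u)}=\frac{[s+N_1(N_1+1)][s+N_2(N_2+1)]}{s\,[s+N_0(N_0+1)]}=1-\frac{N_S(N_S+1)(2\tau-1-yz/s)}{s+N_0(N_0+1)}.
\end{equation}

\subsection{Distance from the lower bound}

\begin{theorem}\label{thm:gap}
Let $\delta_*\equiv\sqrt{1-4e^{-2}}$ and $\Gamma\equiv\artanh\delta_*-\delta_*$, so that $\Gamma=0.1467\ldots$ nats $=0.2117\ldots$ bits. For every single-mode phase-insensitive Gaussian channel $\N$ and every $N_S\in[0,\infty)$,
\begin{equation}
\max\{0,Q_L(\N,N_S)\}\leq Q(\N,N_S)\leq P(\N,N_S)\leq U(\N,N_S)\leq\max\{0,Q_L(\N,N_S)\}+\Gamma .
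\end{equation}
\end{theorem}

\begin{proof}
Only the last inequality remains to be shown. If $\delta=0$ then $U=0$, and if $\delta=1$ then $U=Q_L$. So let $0<\delta<1$, and put $s_0\equiv yz/(2\tau-1)=(1-\delta^2)/4$. Then \eqref{eq:iota} reads
\begin{equation}
e^{-2\iota(u)}=(1-c)+c\,\frac{s_0}{s},\qquad c\equiv\frac{(2\tau-1)N_S(N_S+1)}{s+N_0(N_0+1)}.
\end{equation}
We have $N_0\geq\tau N_S$, $N_0+1\geq\tau(N_S+1)$, and $\tau^2\geq2\tau-1$. Hence $0\leq c\leq1$, and so $\iota(u)$ lies between $0$ and $\frac12\ln(s/s_0)$. Integrating over $I_\delta$ and over its complement gives
\begin{align}
U&\leq\frac12\int_{I_\delta}\ln\frac{s}{s_0}\,du=\artanh\delta-\delta,\label{eq:A}\\
U-Q_L&\leq\int_0^{(1-\delta)/2}\ln\frac{s_0}{s}\,du=1-\delta+\ln\frac{1+\delta}{2}.\label{eq:B}
\end{align}
The right side of \eqref{eq:A} increases with $\delta$, and that of \eqref{eq:B} decreases. Their difference is $-1-\frac12\ln s_0$, which vanishes at $\delta=\delta_*$. Use \eqref{eq:A} for $\delta\leq\delta_*$ and \eqref{eq:B} for $\delta\geq\delta_*$.
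\end{proof}

\begin{remark}\label{rem:sharp}
For the additive-noise channel with $\bar n=1/e$, we have $Q_L\to0$ and $U\to\Gamma$ as $N_S\to\infty$. Thus $\Gamma$ is the exact worst case of the estimation bound. Displaced thermal states achieve the private rate $Q_L(\N,N_S)-Q_L(\N,N')$ for $0\leq N'\leq N_S$ (see \cite[Section~8]{SWAT18} and \cite[Eq.~(8)]{Zhu26}). For the same channel, $Q_L(\N,1/3)=-0.0643\ldots$ bits. The optimal uniform constant for the private capacity therefore lies between $0.064$ and $0.212$ bits.
\end{remark}

\subsection{Degradable Gaussian extensions}

A channel $\M$ is an \emph{extension} of $\N$ if $\N=\mathcal{R}\circ\M$ for some channel $\mathcal{R}$. If $\M$ is degradable, its quantum capacity bounds $P(\N,N_S)$. The next result applies to the data-processing bound $Q_{U_1}$ of \cite{SWAT18} and to the Gaussian extensions of \cite{RMG18,FKG21,MCFGL26,Lin26,Zhu26}.

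\begin{proposition}\label{prop:ext}
Let $\M$ be a degradable Gaussian extension of $\N$ with finitely many output modes. Then $U(\N,N_S)\leq Q(\M,N_S)$ for all $N_S\in[0,\infty)$. The inequality is strict if $N_S>0$ and $0<\delta<1$.
\end{proposition}

\begin{proof}
Let $\G$ be any Gaussian channel from one mode to finitely many modes. Let $X$ be the matrix by which it acts on mean vectors, and let $V$ be the covariance matrix of $\sigma\equiv\G(\ket0\bra0)$. With $\Omega$ the symplectic form, define
\begin{equation}
V_u\equiv V+i(1-2u)\Omega>0,\qquad\mathbf F_\G(u)\equiv2X^TV_u^{-1}X .
\end{equation}
If the symplectic eigenvalues of $V$ are $2x_j+1$, then $\det V_u=\prod_j4(x_j+u)(x_j+1-u)$. So $H(\sigma)$ equals $\frac12\int_0^1\ln\det V_u\,du$ plus a constant that depends only on the number of modes. The input $\theta(N_S)$ changes $V$ to $V+2N_SXX^T$, and therefore raises the output entropy by $\frac12\int_0^1\ln\det(I+N_S\mathbf F_\G)\,du$.

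Take a Gaussian complement $\hat\G$ with finitely many modes. On a vacuum input, $\G$ and $\hat\G$ have equal output entropies. The coherent information of $\theta(N_S)$ is thus
\begin{equation}
\int_0^1\iota_\G(u)\,du,\qquad\iota_\G\equiv\frac12\ln\frac{\det(I+N_S\mathbf F_\G)}{\det(I+N_S\mathbf F_{\hat\G})}.
\end{equation}
By \eqref{eq:coh}, the eigenvalues of $\mathbf F_\N(u)$ are $F_B(u)$ and $F_B(1-u)$, and those of $\mathbf F_{\hat\N}(u)$ are $F_E(u)$ and $F_E(1-u)$. Hence $\iota_\N=\iota$.

Next we check that $\mathbf F_{\G'}\leq\mathbf F_\G$ whenever a Gaussian channel $\G'$ has the form $\mathcal R\circ\G$. This is an instance of the monotonicity of Fisher information \cite{Pet96}. Let $\partial_\zeta\sigma$ be the derivative of the output with respect to the mean vector of a coherent input, taken at the vacuum and extended linearly to directions $\zeta\in\mathbb C^2$. Put $S\equiv2(V_u^{-1}X\zeta)^T\hat x$, where $\hat x$ is the vector of centered output quadratures. Differentiating the Gaussian characteristic function shows that $\partial_\zeta\sigma=(1-u)S\sigma+u\sigma S$. Completing the square, and approximating $S$ by its photon number truncations, gives
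\begin{equation}
\zeta^\dagger\mathbf F_\G(u)\zeta=\sup_{O\text{ bounded}}\left[2\re\tr\{O^\dagger\partial_\zeta\sigma\}-(1-u)\tr\{\sigma O^\dagger O\}-u\tr\{\sigma OO^\dagger\}\right].
\end{equation}
By the Kadison--Schwarz inequality, $\mathcal R^\dagger(O)$ does at least as well for $\G$ as $O$ does for $\G'$. This proves the monotonicity.

Now $\N$ is a post-processing of $\M$, and consequently $\hat\M$ is a post-processing of $\hat\N$. These two facts give $\iota_\M\geq\iota$. Degradability gives $\iota_\M\geq0$. Since coherent information is achievable \cite{WQ18},
\begin{equation}
Q(\M,N_S)\geq\int_0^1\iota_\M\,du\geq\int_0^1\max\{0,\iota\}\,du=U(\N,N_S).
\end{equation}
If $N_S>0$ and $0<\delta<1$, then $\max\{0,\iota\}$ vanishes on an interval without vanishing identically. It cannot equal the real-analytic function $\iota_\M$, so the second inequality is strict.
\end{proof}

\begin{remark}
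The bound $Q_{U_4}$ of \cite{SWAT18} (see also \cite{RMG18,NAJ19}) uses pre-processing and needs a separate check. For $\nu<\tau$, it is the capacity of the pure-loss channel with transmissivity $\eta''=\tau-y$ at photon number $N''=G(N_S+1)-1$, where $G=\tau/\eta''\geq1+y$. That channel has the same value of $N_0$, and
\begin{equation}
N_S(N_S+1)(2\tau-1-yz/s)\leq N_S(N_S+1)(\tau-\nu)(1+2y)\leq N''(N''+1)(2\eta''-1).
\end{equation}
Applying \eqref{eq:iota} to both channels shows that $U\leq Q_{U_4}$ as well.
\end{remark}

Table~\ref{tab:additive} shows the size of the improvement for the additive-noise channel.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$\bar n$ & $\max\{0,Q_L\}$ & Estimation bound \eqref{eq:additive} & Lin \cite[Eq.~(17)]{Lin26} & $Q_{U_4}$ \cite{SWAT18,NAJ19}\\\hline
$0.30$ & $0.294$ & $0.431$ & $0.539$ & $1.222$\\
$1/e$ & $0$ & $0.212$ & $0.313$ & $0.781$\\
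$0.45$ & $0$ & $0.045$ & $0.103$ & $0.290$\\
$0.49$ & $0$ & $0.004$ & $0.020$ & $0.058$
\end{tabular}
\caption{The thermal lower bound and three upper bounds on the unconstrained capacities of the additive-noise channel, in bits and rounded to three decimals.}
\label{tab:additive}
\end{table}

\section{Upper bound near the antidegradability threshold}\label{sec:threshold}

By \eqref{eq:A}, the estimation bound is $O(\delta^3)$ as $\delta\to0$. Its proof discarded the negative contribution from outside $I_\delta$. The estimation errors are analytic in $u$, so they cannot be concentrated on a short interval. Keeping the negative contribution therefore gives much more.

\begin{theorem}\label{thm:threshold}
There is an absolute constant $C$ such that every single-mode phase-insensitive Gaussian channel with $0<\delta\leq1/4$ satisfies, for all $N_S\in[0,\infty)$,
\begin{equation}
Q(\N,N_S)\leq P(\N,N_S)\leq Ce^{-1/\delta}.
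\end{equation}
\end{theorem}

\begin{proof}
The hypothesis implies that $y,z>0$, $\tau>1/2$, $y<\tau-1/2$, and $\nu^2\geq(1-\delta^2)\tau^2$. Write $u=(1+x)/2$, so that $I_\delta$ becomes $|x|<\delta$.

We first bound the Taylor coefficients of $m_i$ in $x$, independently of the state. At $u=1/4$ and $u=3/4$, we have $F_E\geq F_B\geq\tau/(\tau+1/4)\geq2/3$. At $u=1/2$, we have $F_B\geq F_E=2\nu/(\tau+\nu)\geq2/3$. Parts (ii) and (iii) of Lemma~\ref{lem:props} then give, for every $t$,
\begin{equation}\label{eq:three}
-\tfrac92\leq m_i\leq\tfrac32\qquad\text{at }x\in\{0,\pm\tfrac12\}.
\end{equation}
In \eqref{eq:spectral}, put $c_{pq}\equiv2|\bra pT_i\ket q|^2/(\lambda_p+\lambda_q)$ and $\xi_{pq}\equiv(\lambda_q-\lambda_p)/(\lambda_p+\lambda_q)\in[-1,1]$. The $c_{pq}$ are summable, since $m_i$ is finite at $x=0$. As a function of $x\in(-1,1)$,
\begin{equation}
m_i(x)=m_i(0)-\sum_{l\geq1}\mu_lx^l,\qquad\mu_l\equiv\sum_{p,q}c_{pq}\,\xi_{pq}^l .
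\end{equation}
The even moments are nonnegative, and $|\mu_l|\leq\mu_2$ for $l\geq2$. From \eqref{eq:three},
\begin{equation}
\tfrac12\mu_2\leq2m_i(0)-m_i(\tfrac12)-m_i(-\tfrac12)\leq12,\qquad
|\mu_1|\leq|m_i(\tfrac12)-m_i(-\tfrac12)|+\tfrac13\mu_2\leq14 .
\end{equation}
Thus all Taylor coefficients of $m_i$ have modulus at most $24$. For an ensemble as in the proof of Theorem~\ref{thm:main}, those of $\Delta/n$ have modulus at most $48$.

Fix $t$. By \eqref{eq:K}, the integral over $u$ in \eqref{eq:chi} equals
\begin{equation}
\frac n2\int_{-1}^1(\delta^2-x^2)\,h(x)\,dx,\qquad h(x)\equiv\frac{2(2\tau-1)}{(1+x)[(\tau+\nu)^2-x^2]}\,\frac{\Delta(t,(1+x)/2)}{n}\geq0 .
\end{equation}
Since $(\tau+\nu)^2\geq\max\{1,2\tau-1\}$, the Taylor series of $h$ is majorized by that of $96(1-x)^{-3}$. Its $l$th coefficient thus has modulus at most $48(l+1)(l+2)$.

We now use Gauss--Legendre quadrature with $2L$ nodes on $[-\frac12,\frac12]$. It has positive weights and is exact up to degree $4L-1$, and every node satisfies $|x|\geq\frac12\sin\frac{\pi}{4L+2}$ \cite[Sections~3.4 and~6.21]{Sze75}. Let $L\geq1$ be the largest integer for which $\delta\leq\frac12\sin\frac{\pi}{4L+2}$. Then $4L=\pi/(2\delta)+O(1)$, and because $(\pi/2)\ln2>1$,
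\begin{equation}
\gamma\equiv\sum_{l\geq4L-2}48(l+1)(l+2)\,2^{-l}=O(L^2\,2^{-4L})=O(e^{-1/\delta}),
\end{equation}
with absolute implied constants.

Let $\tilde h$ be the Taylor polynomial of $h$ of degree $4L-3$, plus the constant $\gamma$. Then $0\leq h\leq\tilde h\leq h+2\gamma$ on $[-\frac12,\frac12]$. The polynomial $(\delta^2-x^2)\tilde h$ has degree at most $4L-1$ and is nonpositive at every node, so its integral over that interval is nonpositive. Therefore
\begin{equation}
\int_{-1}^1(\delta^2-x^2)h\,dx\leq\int_{-1/2}^{1/2}(\delta^2-x^2)h\,dx\leq\int_{-1/2}^{1/2}(x^2-\delta^2)(\tilde h-h)\,dx\leq\frac\gamma6 .
\end{equation}
This holds for every $t$. Inserting it into \eqref{eq:chi} and letting $t_0\to0$ gives $I(X;B^n)-I(X;E^n)\leq n\gamma/12$. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\section{Conclusion}

The estimation bound locates the private and quantum capacities of every single-mode phase-insensitive Gaussian channel, at every mean photon number, in an explicit interval shorter than $0.212$ bits. No degradable Gaussian extension with finitely many modes improves on it. Near the antidegradability threshold, the same entropy identity shows that both capacities are exponentially small in $1/\delta$.

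The bound is not tight in general. Theorem~\ref{thm:threshold} shows this at high noise, and the exact results of \cite{MCFGL26,Pir26,Zhu26} show it for the quantum capacity at low noise. The proof of Theorem~\ref{thm:main} treats each pair $\{u,1-u\}$ separately, so using analyticity at intermediate noise may reduce the constant further. The optimal constant for the private capacity, which lies between $0.064$ and $0.212$ bits, remains to be found.

\end{document}
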